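# A Cubic Sample Size Threshold for Likelihood-Based Training of Kriging Models with a Full Anisotropy Matrix

Claude

*Autonomous unpublished manuscript*

When the axes of anisotropy of a spatial Gaussian process are unknown, the distance weights of a Kriging model are replaced by a positive definite $d\times d$ matrix, which is trained by maximum likelihood. We ask how many samples are needed before the likelihood rules out arbitrarily ill-conditioned correlation matrices. We treat ordinary Kriging without a nugget, for the Gaussian correlation function and its infinitely smooth scale mixtures. Although there are only $d(d+1)/2$ hyperparameters, *the sample size from which on ill-conditioning is ruled out for almost all data is $(c_*+o(1))d^3$ as $d\to\infty$, where $c_*=(19+9\sqrt6)/750$*. Above this threshold, the training objective dominates a multiple of the condition number. For some sample sizes just below it, the likelihood is unbounded on an open set of data. For all sample sizes from $4$ up to about $0.042\,d^3$, it is unbounded for almost every design and all nonconstant responses.

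## 1. Introduction

Kriging interpolates data by means of a correlation model whose hyperparameters are fitted to the same data. The usual models have one distance weight per coordinate. If the relevant directions are unknown, a whole metric is learned instead; see [1] and [2, Section 5.1]. In either case, the trained correlation matrix has to be inverted, so its condition number matters.

Zimmermann [3] compared the training objective with this condition number as the distance weights tend to zero. He concluded that optimal training excludes arbitrary ill-conditioning for nondegenerate data. His theorem assumes that all small eigenvalues vanish to first order. For smooth models, they fall instead into groups indexed by polynomial degree, as described by Barthelmé and Usevich [4] and by Diab and Batenkov [5]. Kok [6] gives examples for the Gaussian model in which the objective keeps improving in this limit, and Barthelmé et al. [7] observe that polynomial trends can make the flat limit optimal. Karvonen and Oates [8] characterize the data for which the estimate of a single Matérn length scale is infinite. Pramanick and Karvonen [9] bound length scale estimates for the univariate Gaussian model as the sample grows. Ober et al. [10] demonstrate that the likelihood overfits highly parameterized kernels. Sample size thresholds for the existence of maximum likelihood estimates are known for covariance models with independent replicates; see, for example, [11]. We know of no such threshold in the literature for a learned metric and one realization of the process.

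Here we determine, asymptotically in the dimension $d$, the sample size from which on the conclusion of [3] holds for a learned metric. Counting hyperparameters suggests the order $d^2$. *The correct order is $d^3$, and we find the sharp constant.*

The mechanism is as follows. When the metric degenerates, each eigenvalue of the correlation matrix acquires a weighted polynomial degree. The likelihood diverges if the degree of the data is below the *average* of these degrees. Among the roughly $r^3/6$ monomials of degree at most three in $r$ variables, only about $r^2/2$ have degree below three. Hence about $r^2/2$ further eigenvalues of degree four lift the average above three. By choosing an $r$-dimensional projection, the metric can fit that many further samples with a cubic. Most of the work lies in showing that no degeneration beats a refinement of this one.

Section 2 fixes the setting. The threshold is stated and proved in Section 3. Section 4 gives a construction that defeats model training for all nonconstant responses. Two analytic estimates are deferred to the appendices.

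## 2. Kriging with a Learned Metric in Brief

A data set consists of distinct sites $X=(x^1,\dots,x^n)$ in $\mathbb R^d$ and a nonconstant response vector $Y=(y_1,\dots,y_n)^T$. For a positive definite matrix $A\in\mathbb R^{d\times d}$, the correlation matrix is

$$R(A)=\Big(\varphi\big((x^i-x^j)^TA(x^i-x^j)\big)\Big)_{i,j\le n}.\tag{2.1}$$

**Convention 1.** Throughout, $\varphi(s)=\int e^{-\lambda s}\mu(d\lambda)$, where $\mu$ is a probability measure on $(0,\infty)$ with finite moments of all orders.

This covers the Gaussian model $e^{-s}$ and the rational quadratic models $(1+s)^{-\gamma}$, $\gamma>0$. The Gaussian model with diagonal $A$ is the one in [3].

After the constant mean and the process variance have been optimized, maximizing the likelihood amounts to *minimizing*

$$\mathrm{ML}(A)=\big(\sigma^2(A)\big)^n\det R(A),\qquad \sigma^2(A)=\frac1n\min_{\beta\in\mathbb R}(Y-\beta\mathbf 1)^TR(A)^{-1}(Y-\beta\mathbf 1);\tag{2.2}$$

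see [3, Section 2]. The likelihood is unbounded exactly when $\inf_A\mathrm{ML}(A)=0$.

Let $\operatorname{cond}R=\lambda_{\max}(R)/\lambda_{\min}(R)$. Since $1\le\lambda_{\max}(R)\le n$, the function $\sigma^2$ is bounded away from zero. Thus $\mathrm{ML}\to0$ forces $\operatorname{cond}R\to\infty$.

A data set is called *generic* if its $n(d+1)$ coordinates are algebraically independent over $\mathbb Q$. Lebesgue almost every data set is generic. The symbol $\asymp$ denotes two-sided bounds with constants independent of the hyperparameters.

## 3. The Sample Size Threshold: When Metric Training Is Safe

**Theorem 3.1.** *Let*

$$c_*=\frac1{6(\sqrt6-1)^3}=\frac{19+9\sqrt6}{750}=0.0547\ldots$$

*For every $\eta>0$ there is $d_0$ such that the following statements hold for all $d\ge d_0$ and every $\varphi$ as in Convention 1.*

(1) *If $n\ge(c_*+\eta)d^3$, then for every generic data set there is $c>0$ with*

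$$\mathrm{ML}(A)\ge c\,\operatorname{cond}R(A)\quad\text{for all positive definite }A.\tag{3.1}$$

(2) *For some $n\ge(c_*-\eta)d^3$, there is a nonempty open set of data sets for which $\inf_A\mathrm{ML}(A)=0$.*

*Remark 3.2.* (1) The least sample size from which on (3.1) holds almost everywhere is therefore $(c_*+o(1))d^3$. The same is true if one only asks for a bounded likelihood.

(2) Inequality (3.1) is the lower half of the sandwich bound in [3]. Here it holds over all metrics, with no hypothesis on the eigenvalues. It bounds the condition number on every sublevel set of ML. The constant depends on the data and on $\varphi$, and the infimum need not be attained.

(3) Part (2) concerns particular sample sizes. Section 4 covers all sample sizes from $4$ up to about $0.0425\,d^3$. We do not claim that every sample size in between admits failure.

We first set up a notion of degree and prove three lemmas. The first converts the likelihood into degrees, and the other two limit what a metric can do to generic data. Testing a likelihood along degenerations is familiar from invariant theory [12]. Reading off singular values from a Smith normal form is also a known device [13].

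An *arc* is a family

$$A(t)=\sum_{j=1}^dt^{2w_j}\ell_j(t)\ell_j(t)^T,\qquad t\downarrow0,\tag{3.2}$$

with rational *weights* $0\le w_1\le\dots\le w_d$. The vectors $\ell_j(t)\in\mathbb R^d$ are convergent power series in a root of $t$, and they form a basis at $t=0$. We regard them as linear forms on $\mathbb R^d$.

Let $K$ be the algebraically closed field of complex Puiseux series in $t$. Let $v$ be the order in $t$, and let $\mathcal O=\{v\ge0\}$. A bar denotes the constant term, or *residue*, of an object with coefficients in $\mathcal O$. For vectors and polynomials, $v$ is the least order of a coefficient. It is invariant under coordinate changes in $GL_d(\mathcal O)$.

The monomial $\ell^\alpha$ has weight $w\cdot\alpha$. For $f=\sum c_\alpha\ell^\alpha\in K[x]$, put

$$\operatorname{wt}f=\max_\alpha\big(w\cdot\alpha-v(c_\alpha)\big),\qquad f(X)=(f(x^i))_{i\le n}.$$

Then $\operatorname{wt}(fg)\le\operatorname{wt}f+\operatorname{wt}g$. For $s\ge0$, let $N(s)\le\infty$ be the number of monomials of weight at most $s$. Define

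$$F_s=\big\{\overline{f(X)}:\operatorname{wt}f\le s,\ f(X)\in\mathcal O^n\big\}\subset\mathbb C^n,\qquad h(s)=n-\dim F_s,\tag{3.3}$$

$$m=\min\{\operatorname{wt}f:f(X)=Y\},\qquad D=\int_0^3\dim F_s\,ds,\qquad E=\int_3^\infty h(s)\,ds.$$

**Lemma 3.3.** *For every arc, the minimum $m$ exists and is a nonnegative rational number. There are $0=a_1\le\dots\le a_n$ with $\dim F_s=\#\{i:a_i\le s\}$, and the following hold.*

(a) *$\mathrm{ML}(A(t))\asymp t^{2(E-D+n(3-m))}$ and $\operatorname{cond}R(A(t))\asymp t^{-2a_n}$.*

(b) *Monomials of weight above $s$ may be deleted from $f$ in (3.3) without changing $\overline{f(X)}$. In particular, $\dim F_s\le N(s)$.*

(c) *If the $y_i$ are distinct, then $h(s+m)\le\max\{h(s)-1,0\}$.*

*Proof.* Put $z_j=t^{w_j}\ell_j$ and $V=(z^\alpha(x^i))_{i\le n,\,|\alpha|<n}$. This matrix has rank $n$.

The $\mathcal O$-span of its columns is $\{f(X):\operatorname{wt}f\le0\}$. Indeed, the powers of the forms $\zeta=c\cdot z$, $c\in\mathbb C^d$, span $\mathbb C[z]$. On $X$, each such power can be reduced to degree below $n$ by the monic polynomial $\prod_i(T-\zeta(x^i))\in\mathcal O[T]$.

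The Smith normal form over the convergent real series gives $V=S\operatorname{diag}(t^{a_i})W$, where $S$ is invertible and $W$ has full row rank at $t=0$. Here $a_1=0$, because $\mathbf 1$ is a column of $V$. Thus $F_s$ is spanned by the residues of the columns $S_i$ with $a_i\le s$. If $Y=\sum\gamma_iS_i$, then $m=\max_i(a_i-v(\gamma_i))\ge0$.

For $M=VV^T$, we obtain

$$\det M\asymp t^{2\sum a_i},\qquad\lambda_{\min}(M)\asymp t^{2a_n},\qquad Y^TM^{-1}Y\asymp t^{-2m}.$$

Since $\sum a_i-3n=E-D$, Lemma A.1 yields (a).

The monomials deleted in (b) have coefficients of positive order. Moreover, taking residues of a $K$-subspace does not increase its dimension. This proves (b).

Entrywise multiplication by $Y$ maps $F_s$ into $F_{s+m}$. If these two spaces coincide, then $F_s$ contains $\mathbf 1$ and all entrywise powers of $Y$. So $F_s=\mathbb C^n$, which proves (c). □

**Lemma 3.4.** *For generic data, any set of at most $n-rd$ monomials in $\bar\ell_1,\dots,\bar\ell_r$ is linearly independent on $X$.*

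*Proof.* The coefficients of these forms generate a field $k_0$ of transcendence degree at most $rd$. A transcendence basis of $k_0(X)$ over $k_0$, chosen among the coordinates of $X$, therefore omits at most $rd$ coordinates. Hence $n-rd$ of the sites have coordinates that are algebraically independent over $k_0$. The evaluation determinant of independent polynomials over $k_0$ cannot vanish at such sites. □

For a finite-dimensional subspace $U\subset K[x]$ and $\delta\ge0$, let

$$G(U,\delta)=\big\{\overline{f(X)}:f\in U,\ v(f)\ge-\delta,\ f(X)\in\mathcal O^n\big\}.$$

We call $U$ *defined over* a subfield $K_0\subset K$ if it has a basis with coefficients in $K_0$. Gaussian elimination with pivots of least order then gives an $\mathcal O$-basis of $U\cap\mathcal O[x]$ with coefficients in $K_0$. Bring the evaluation matrix of this basis into Smith normal form over the valuation ring $\mathcal O\cap K_0(X)$. Then $G(U,\delta)$ is spanned by the residues of those basis vectors of $\mathcal O^n$ whose elementary divisors have order at most $\delta$. This has two consequences.

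* (G1) The space $G(U,\delta)$ has a basis over the residue field of $K_0(X)$.
* (G2) Its dimension is the least number of generators of the image of $U\cap\mathcal O[x]$ in $(\mathcal O/\{v>\delta\})^n$. So if $U$ is spanned by monomials $\ell^\alpha$, adding one monomial raises $\dim G(U,\delta)$ by at most one.

Write $H_r=\operatorname{span}_K(\ell_1,\dots,\ell_r)$. A metric can spend its parameters on fitting the responses or on projecting sites into special position. The next lemma charges both to one budget.

**Lemma 3.5.** *Let the data be generic, and let $Y\in G=G(U,\delta)$. Suppose that $U$ is defined over a field $K_0$ of transcendence degree at most $P$ over $\mathbb Q$. Then $n-\dim G\le P$.*

*Suppose also that $H_r$ is defined over $K_0$, that the positive integers $k$ and $e\le r$ satisfy $\binom{e+k}k>n$, and that $s>kw_r+ek\delta$. Then*

$$n-\dim G+(r-e)\,h(s)\le P.\tag{3.4}$$

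*Proof.* The transcendence degree of a residue field is at most that of the field itself. By (G1) and $Y\in G$, we get $nd+n\le P+nd+\dim G$. This is the first assertion. For the second, we move $h(s)$ sites so as to lower the transcendence degree without changing $G$.

Choose an $\mathcal O$-basis $u_1,\dots,u_d$ of the linear forms, with coefficients in $K_0$, such that $u_1,\dots,u_r$ span $H_r$. These $r$ forms have weight at most $w_r$. Choose $I\subset\{1,\dots,n\}$ such that the restriction $F_s\to\mathbb C^I$ is bijective. Its complement $J$ has $h(s)$ elements. Put $K_1=K_0(x^i:i\in I)$, and fix $\kappa>k\delta$ with $e\kappa\le s-kw_r$.

Let $q$ be a polynomial in $u_1,\dots,u_r$ of degree at most $k$, with $v(q)=0$, that vanishes at the sites in $I$. Then

$$v(q(x^j))>e\kappa\quad\text{for all }j\in J.\tag{3.5}$$

Otherwise, $t^{-v(q(X))}q$ would have weight at most $s$ and would give a nonzero element of $F_s$ vanishing on $I$.

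Fix $j\in J$ and put $\xi_i=u_i(x^j)$. Call $\Sigma\subset\{1,\dots,r\}$ *free* if $v(q(\xi_\Sigma))\le|\Sigma|\kappa$ for every polynomial $q$ over $K_1$ in the variables indexed by $\Sigma$, with degree at most $k$ and $v(q)=0$. The empty set is free. No set of size $e$ is free, because $\binom{e+k}k>n$ provides a polynomial to which (3.5) applies. Let $\Sigma$ be a largest free set of size below $e$.

For $i\le r$ outside $\Sigma$, the set $\Sigma\cup\{i\}$ is not free. Let $q$ witness this, and put $g(T)=q(\xi_\Sigma,T)$. Since $\Sigma$ is free, $v(g)\le|\Sigma|\kappa$. On the other hand, $v(g(\xi_i))>(|\Sigma|+1)\kappa$. Factoring $g$ over $K$ gives

$$\kappa<v(g(\xi_i))-v(g)=\sum_{\zeta\in\mathcal O,\ g(\zeta)=0}v(\xi_i-\zeta),$$

with roots counted by multiplicity. Hence some root $\zeta_i$ satisfies $v(\xi_i-\zeta_i)>\kappa/k>\delta$. This root is algebraic over $K_1(\xi_\Sigma)$.

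Replace each such coordinate $\xi_i$ by $\zeta_i$, and do so for every $j\in J$. The resulting sites $X'$ lie in $\mathcal O^d$ and satisfy

$$v(X'-X)>\delta,\qquad\operatorname{trdeg}_{\mathbb Q}K_0(X')\le P+nd-(r-e)h(s).$$

If $v(f)\ge-\delta$, then $v(f(X')-f(X))>0$. So $X'$ defines the same space $G$. The argument for (G1) shows that $G$ has a basis over the residue field of $K_0(X')$. This field also contains the coordinates of $X=\overline{X'}$. Therefore $nd+n\le P+nd-(r-e)h(s)+\dim G$. □

We shall apply the lemma to spaces $U$ that depend only on a partial flag made up of some of the $H_i$, including $H_r$. In that case, $P$ may be taken to be the dimension of the flag manifold. Indeed, the coordinates of the flag in a standard affine chart generate a suitable field $K_0$.

*Proof of Theorem 3.1(1).* Suppose that (3.1) fails for a generic data set with $n\ge(c_*+\eta)d^3$. We derive a contradiction for large $d$. All $O$- and $o$-terms refer to $d\to\infty$ and are uniform in $n$, $\varphi$, and the data.

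*Step 1: reduction to an arc.* By Lemma B.1, the failure occurs on a bounded set of matrices. Write these as $A=\sum\theta_j^2\ell_j\ell_j^T$, with orthonormal $\ell_j$ and $0<\theta_j\le a$. Let $M$ be the matrix of Lemma A.1 for the points $z^i=(\theta_j\ell_j(x^i))_j$. Then

$$\mathrm{ML}/\operatorname{cond}R\asymp(Y^TM^{-1}Y)^n\det(M)\,\lambda_{\min}(M).$$

The right-hand side is a semialgebraic function of $(\ell,\theta)$ with infimum zero.

The curve selection lemma [14, Proposition 8.1.13] states that every point in the closure of a semialgebraic set is the initial point of a real analytic curve that lies in the set for $t>0$. Apply it to the graph of this function. Write $\theta_j(t)$ as $t^{w_j}$ times a unit, and absorb the unit into $\ell_j$. This gives an arc along which $\mathrm{ML}/\operatorname{cond}R\to0$.

If $m=0$, then all $a_i$ vanish by Lemma 3.3(c), and the quotient does not tend to zero. So $m>0$. After replacing $t$ by a power of $t$, we may assume $m=3$. Lemma 3.3(a) then gives $D<E+a_n$.

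By Lemma 3.3(c), $\int_s^\infty h\le\frac32h(s)(h(s)+1)$ and $a_n\le s+3h(s)$. Hence

$$D<\int_3^sh+s+\tfrac32h(s)\big(h(s)+3\big)\qquad(s\ge3).\tag{3.6}$$

By Lemma 3.3(b), we can fix a polynomial $f$ with $\operatorname{wt}f\le3$ and $\overline{f(X)}=Y$ that contains only monomials of weight at most $3$.

*Step 2: $D=O(d^2)$ and $n=O(d^3)$.* Let $\nu(s)=\#\{j:w_j\le s\}$, and put $\nu_0=\nu(3)$ and $n'=n-\nu_0d$.

We have $N(3)\ge n'$. If $N(3)$ is finite, this follows from the first assertion of Lemma 3.5, applied to the span of the monomials of weight at most $3$, with $\delta=3$ and $P=\nu_0d$.

Let $\Delta$ be a set of $n'$ monomials of least weights, closed under taking divisors. Its members have weight at most $3$, and their residues are independent on $X$ by Lemma 3.4. Consequently,

$$h(3)\le\nu_0d,\qquad D\ge\sum_{\alpha\in\Delta}(3-w\cdot\alpha)\ge\sum_{\alpha\in\Delta}w_j\alpha_j\quad\text{for each }j.\tag{3.7}$$

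For the last inequality, split $\Delta$ into strings along which only $\alpha_j$ varies, say from $0$ to $B$. On such a string, $3-w\cdot\alpha\ge w_j(B-\alpha_j)$, and the sums of $B-\alpha_j$ and of $\alpha_j$ agree.

Adding the inequalities for $j\le\nu_0$ to the first bound on $D$ gives $3n'\le(\nu_0+1)D$. Together with (3.6) for $s=3$, this yields $n=O((\nu_0+1)^3d^2)$. Thus $n=O(d^5)$, and $\nu_0$ is at least a constant multiple of $d^{1/3}$.

Now apply (3.4) to the space $U$ of all polynomials of degree below $n$, with $\delta=0$, so that $G=\mathbb C^n$. Take $r=\nu_0$, $P=\nu_0d$, $k=20$, $e=O(d^{1/4})$, and $s=61$. This gives $h(61)\le2d$. Then (3.6) gives $D=O(d^2)$, and so $n=O(d^3)$.

*Step 3: many weights are close to one.* From now on, put

$$\delta=2D/n'=O(1/d),\qquad\varepsilon=d^{-1/4}.$$

If $N(3-\delta)\ge n'$, then (3.7) would give $D\ge2D$, although $D\ge3$. Hence every monomial of weight at most $3-\delta$ belongs to $\Delta$. In particular, $w_1>0$ and

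$$D\ge\sum_{w\cdot\alpha\le3-\delta}(3-w\cdot\alpha).\tag{3.8}$$

Call $\ell_j$ *light* if $w_j\le1-\varepsilon$, and let $r_0=\nu(1-\varepsilon)$. By (3.8), $r_0^3/6\le N(3-3\varepsilon)\le D/(3\varepsilon)$. So $r_0=O(d^{3/4})$.

Let $\lambda(\alpha)=\sum_{j\le r_0}w_j\alpha_j$ and $\tau=d^{-1/8}$. By (3.7), $\sum_\Delta\lambda(\alpha)\le r_0D=O(d^{11/4})$. Therefore $\Delta'=\{\alpha\in\Delta:\lambda(\alpha)\le\tau\}$ has $n-o(d^3)$ members.

We claim that $w_1>\tau$. Otherwise, choose an integer $k$ with $\tau<kw_1\le2\tau$. Let $\Gamma$ be the set of monomials with $\lambda(\alpha)\le\tau$ and weight at most $2+\varepsilon$. A member of $\Delta'$ either lies in $\Gamma$ or does so after one nonlight factor is removed. Hence $|\Delta'|\le(d+1)|\Gamma|$. The sets $\ell_1^{ik}\Gamma$, $0\le i\le1/(8\tau)$, are disjoint, and their members have weight at most $5/2$. So

$$|\Gamma|\le8\tau N(5/2)\le16\tau D=o(d^2).$$

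This contradicts $|\Delta'|=n-o(d^3)$ and proves the claim.

The members of $\Delta'$ thus have no light factors. Their degree is at most three, and the cubic ones involve only forms of weight at most $1+2\varepsilon$. With

$$r=\nu(1+2\varepsilon),\qquad b=d-r,$$

we obtain $n\le r^3/6+o(d^3)$. By the assumption on $n$, there is $\eta'>0$, depending only on $\eta$, such that

$$b/r\le\sqrt6-2-\eta'<0.45.\tag{3.9}$$

*Step 4: an upper bound for $D$.* First, $v(f)\ge-\delta$. Otherwise, the residue of $t^{-v(f)}f$ would be a nonzero combination of residues of monomials of weight below $3-\delta$ that vanishes on $X$. This is impossible, since these monomials lie in $\Delta$.

Call a space $U$ *of type $(P,Q)$* if it has the following properties:

* It is spanned by finitely many monomials, including all those of weight at most $3$.
* At most $Q$ of these monomials have weight above $3+12\varepsilon$.
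* Both $U$ and $H_r$ are defined over a field of transcendence degree at most $P$.

For such a space, $Y\in G(U,\delta)$. Put $s_1=3+13\varepsilon$. As $\delta\le\varepsilon$, (G2) gives $\dim G(U,\delta)\le\dim F_{s_1}+Q$. Apply (3.4) with $k=4$, the least admissible $e=O(d^{3/4})$, and $s_2=4+9\varepsilon+4e\delta=4+o(1)$. Writing $L=h(s_2)$, we get

$$h(s_1)+(r-e)L\le P+Q.\tag{3.10}$$

To construct a first such space, put $w_j'=1-\varepsilon$ for $r_0<j\le r$, and $w_j'=w_j$ otherwise. Then $w'\le w\le(1+4\varepsilon)w'$. The space

$$U'=\operatorname{span}\{\ell^\alpha:w'\cdot\alpha\le3\}$$

depends only on the subspaces $H_i$ with $i\le r_0$ or $i\ge r$. It is therefore of type $(rb+b^2/2+r_0d,\,0)$. By (3.9), $rb+b^2/2\le0.56\,r^2$, so (3.10) gives $L\le2r/3$.

Now use (3.6) with $s=s_2$. Since $h(3)\le d^2$ and $\frac32L^2\le rL$, we find $D\le h(s_1)+rL+o(d^2)$. By (3.10),

$$D\le P+Q+o(d^2)\quad\text{whenever a space of type }(P,Q)\text{ exists}.\tag{3.11}$$

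In particular, $D\le0.56\,r^2+o(d^2)$. It follows that $w_1>3/4$. Otherwise, the monomials $\ell_i\ell_j$ and $\ell_1\ell_i\ell_j$ with $i\le j\le r$ would contribute at least $\frac58r^2-o(d^2)$ to (3.8).

*Step 5: the sharp count.* Put $p=\nu(3/2)-r$ and $p'=\nu(2+\varepsilon)-r$. Let

$$U''=\big(U'\cap K[\ell_1,\dots,\ell_{r+p}]\big)+H_{r+p}H_{r+p'}+H_{r_0}H_d+H_d,$$

where a product of spaces means the span of the products of their elements.

This space contains every monomial of weight at most $3$. Since $w_1>3/4$, such a monomial has degree at most three. If it is cubic, all its factors have weight below $3/2$. If it is quadratic, one factor has weight at most $3/2$, and either this factor is light or the other has weight below $2+\varepsilon$.

The space $U''$ depends only on the $H_i$ with $i\le r_0$, $r\le i\le r+p$, or $i=r+p'$. The manifold of these flags has dimension at most

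$$P=rb+p'(b-p')+pp'-p^2/2+r_0d.$$

A monomial of $U''$ with weight above $3+12\varepsilon$ either comes from the last two summands or equals $\ell_i\ell_j$ with $r<i\le r+p<j\le r+p'$. So we may take $Q=p(p'-p)+(r_0+1)d$. Then (3.11) gives

$$D\le rb+p'(b+2p-p')-\tfrac32p^2+o(d^2)\le rb+\tfrac14b^2+pb+o(d^2).$$

On the other hand, the monomials $\ell_i\ell_j$ with $i\le r$ and $i\le j\le r+p$, inserted in (3.8), give

$$D\ge\tfrac12r^2+\tfrac12rp-o(d^2).$$

Since $b<r/2$, the two bounds imply $\frac12\le b/r+\frac14(b/r)^2+o(1)$. Thus $b/r\ge\sqrt6-2-o(1)$, which contradicts (3.9). □

*Proof of Theorem 3.1(2).* Let $r+b=d$ and $0\le p\le\min\{r,b\}$. Suppose that

$$P:=rb+p(b-p)>\binom{r+3}2+p.\tag{3.12}$$

Give weight $1$ to the first $r$ indices, weight $2$ to the next $p$, and weight $3$ to the rest. Put

$$n=N(3)+P=\binom{r+3}3+rp+b+P.\tag{3.13}$$

With coordinates $\xi_1,\dots,\xi_d$ on $\mathbb R^d$, consider the polynomials

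$$f=\sum_{w\cdot\alpha\le3}c_\alpha\ell^\alpha,\qquad\ell_j=\xi_j+\sum_{i:\,w_i>w_j}c_{ji}\xi_i.$$

They depend on $n$ real parameters, and the $\ell_j$ always form a basis. Take the parameter point with all $c_{ji}=0$ at which $f$ equals

$$f_0=\sum_{j\le r}\xi_j^3+\sum_{j\le p}\xi_j\xi_{r+j}.$$

There, the derivatives of $f$ with respect to the parameters are the $\xi^\alpha$ of weight at most $3$ and the polynomials $\xi_i\,\partial_jf_0$ with $w_i>w_j$. The latter contain the monomial $\xi_j^2\xi_i$ if $j\le r$, and $\xi_{j-r}\xi_i$ otherwise. Each of these monomials occurs in no other derivative. So the $n$ derivatives are linearly independent, and their evaluation matrix is regular at suitable sites. By the inverse function theorem, the pairs $(X,f(X))$ fill a nonempty open set of data sets.

For such a data set, consider the arc (3.2) with the corresponding constant forms $\ell_j$. Then $m\le3$. By Lemma 3.3(b), $h(s)\ge P$ for $s<4$, so

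$$E\ge P>\binom{r+3}2+p=N(0)+N(1)+N(2)\ge D.$$

Lemma 3.3(a) gives $\mathrm{ML}(A(t))\to0$.

Finally, fix $\rho$ with $1/2<\rho<1/(\sqrt6-1)$ and $\rho^3/6>c_*-\eta$. For large $d$, the choice $r=\lfloor\rho d\rfloor$, $p=\lfloor b/2\rfloor$ satisfies (3.12) and gives $n\ge(c_*-\eta)d^3$. □

## 4. Below the Threshold: When Metric Training Must Fail

The open sets just constructed might be small. With a slightly smaller constant, failure is almost sure and no nonconstant response avoids it. The offending metrics are then found by linear algebra.

**Theorem 4.1.** *Let the integer $r$ satisfy $0\le r<d$ and $3(d-r)(d-r-1)>(r+2)(r+3)$. Let*

$$4\le n\le\binom{r+3}3+d-r.\tag{4.1}$$

*Then, for almost every $X$, we have $\inf_A\mathrm{ML}(A)=0$ for every nonconstant $Y$ and every $\varphi$ as in Convention 1.*

*Proof.* Put $L=d-r+1$. If $n<L$, replace $(r,L)$ by $(0,n)$. In either case,

$$r+L\le d+1,\qquad L\le n\le\binom{r+3}3+L-1,\qquad3\binom{L-1}2>\binom{r+3}2.$$

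For almost every $X$, the first $L$ sites are affinely independent. Choose independent forms $\ell_1,\dots,\ell_r$ that are constant on these sites and depend only on them. The map $(\ell_1,\dots,\ell_r)$ sends $X$ to at most $n-L+1\le\binom{r+3}3$ points. For almost every choice of the remaining sites, there are exactly $n-L+1$ image points, and arbitrary values at them can be interpolated by a cubic. We may assume this for every numbering of the sites.

Given $Y$, choose a numbering with $y_1\ne y_2$. Choose a form $\ell_{r+1}$ with $\ell_{r+1}(x^i-x^1)=y_i-y_1$ for $i\le L$. It is independent of $\ell_1,\dots,\ell_r$. The values $y_i-\ell_{r+1}(x^i)$ agree for $i\le L$. Hence $Y=f(X)$, where $f$ is $\ell_{r+1}$ plus a cubic in $\ell_1,\dots,\ell_r$.

Complete these forms to a basis. Assign weight $1$ to the first $r$ forms, weight $3$ to $\ell_{r+1}$, and weight $3L$ to the others. Then $m\le3$ and $D\le\binom{r+3}2$.

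For $s<3L$, every monomial of weight at most $s$ restricts on the first $L$ sites to a multiple of some $\ell_{r+1}^j$ with $j\le s/3$. By Lemma 3.3(b), $h(s)\ge L-1-\lfloor s/3\rfloor$. Therefore $E\ge3\binom{L-1}2>D$, and Lemma 3.3(a) completes the proof. □

*Remark 4.2.* The largest admissible $r$ is asymptotic to $(3-\sqrt3)d/2$. The range (4.1) therefore extends to

$$\Big(\frac{9-5\sqrt3}8+o(1)\Big)d^3\approx0.0425\,d^3.$$

Both constructions apply in moderate dimensions, as Table 1 shows.

**Table 1:** Sample sizes with unbounded likelihood.

| $d$ | Hyperparameters | Almost all $X$, all nonconstant $Y$, by (4.1) | Open set of data, by (3.13) |
|---|---|---|---|
| 10 | 55 | $4\le n\le61$ ($r=5$) | $n=102$ ($r=5$, $p=2$) |
| 20 | 210 | $4\le n\le373$ ($r=11$) | $n=623$ ($r=12$, $p=4$) |
| 50 | 1275 | $4\le n\le5476$ ($r=30$) | $n=7508$ ($r=32$, $p=9$) |
| 100 | 5050 | $4\le n\le43718$ ($r=62$) | $n=58328$ ($r=67$, $p=16$) |

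## Appendices

In both appendices, $z^1,\dots,z^n\in\mathbb R^d$ are points with $|z^i-z^j|^2=(x^i-x^j)^TA(x^i-x^j)$. By Convention 1, for $c\in\mathbb R^n$,

$$c^TR(A)c=\int_{\mathbb R^d}|\psi(\omega)|^2g(\omega)\,d\omega,\qquad\psi(\omega)=\sum_jc_je^{\mathrm i\omega\cdot z^j}.$$

Here $g$ is a mixture of Gaussian densities. It has finite moments of all orders and a positive lower bound on every ball.

### A. Comparison with a Polynomial Model for Bounded Metrics

**Lemma A.1.** *Let $|z^i|\le B$ for all $i$, let $V=((z^i)^\alpha)_{i\le n,\,|\alpha|<n}$, and let $M=VV^T$. Then $c^TRc\asymp c^TMc$, uniformly in $c$ and in the points. Moreover, $\sigma^2\asymp Y^TM^{-1}Y$ for each fixed nonconstant $Y$.*

*Proof.* Put $S^2=c^TMc=\sum_{|\alpha|<n}|\partial^\alpha\psi(0)|^2$. For $\omega\in\mathbb C^d$, let $p_\omega$ be the Hermite interpolant of $e^{\mathrm iT}$ at the $n$ nodes $\omega\cdot z^j$. Then $\psi(\omega)=\sum_jc_jp_\omega(\omega\cdot z^j)$.

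By the Hermite–Genocchi formula, the divided differences are bounded by $1$ for real $\omega$ and by $e^{B|\omega|}$ in general. Expanding Newton's form of $p_\omega(\omega\cdot z)$ in monomials of $z$ gives

$$|\psi(\omega)|\le CS(1+|\omega|)^{n-1}$$

for real $\omega$. For complex $\omega$, the same bound holds with the extra factor $e^{B|\omega|}$. The real bound yields $c^TRc\le C'S^2$.

If the reverse bound failed, there would be a sequence of functions $\psi$ with $S=1$ and $\int|\psi|^2g\to0$. By the complex bound and Montel's theorem, a subsequence would converge locally uniformly to an entire function. This function would vanish on $\mathbb R^d$ and yet have a nonzero Taylor coefficient, which is impossible.

For the last assertion, let $\|u\|_*^2=u^TM^{-1}u$. We have shown that $\sigma^2\asymp\min_\beta\|Y-\beta\mathbf 1\|_*^2$, which is at most $\|Y\|_*^2$. Since $\mathbf 1$ is a column of $V$, we have $\|\mathbf 1\|_*\le1$. Since $Y$ is nonconstant and $M$ is bounded, $|\beta|\le C|Y-\beta\mathbf 1|\le C'\|Y-\beta\mathbf 1\|_*$. Thus $\|Y\|_*\le(1+C')\|Y-\beta\mathbf 1\|_*$ for every $\beta$. □

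### B. On Large Metrics

**Lemma B.1.** *For generic data with $n\ge d(d-1)$, there are $a,c>0$ such that $\mathrm{ML}(A)\ge c\operatorname{cond}R(A)$ whenever $\lambda_{\max}(A)\ge a^2$.*

*Proof.* Put $\rho_{ij}=\min\{1,|z^i-z^j|\}$. Below, $C_1,C_2,\dots$ are positive constants independent of $A$.

For generic sites, the differences $x^i-x^j$ along any forest with $d$ edges are linearly independent. So there is $a$ such that, for every such forest and every unit vector $u$, some edge satisfies $|u\cdot(x^i-x^j)|\ge1/a$. Take $u$ to be a leading eigenvector of $A$. It follows that the graph of pairs with $\rho_{ij}<1$ contains no forest with $d$ edges. It therefore has at most $\binom d2$ edges.

By the Cauchy–Schwarz inequality,

$$(y_i-y_j)^2\le2n\sigma^2(1-R_{ij})\le C_1\sigma^2|z^i-z^j|^2.$$

The $y_i$ are distinct and $\sigma^2$ is bounded below. Hence $\rho_{ij}^2\ge C_2/\sigma^2$.

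Next, $\det R$ is the product over $i$ of the minima of $c^TRc$ subject to $c_i=1$ and $c_j=0$ for $j>i$. Fix such a vector $c$. For $j<i$, choose $\omega_j$ with $|\omega_j|\le1$ and $\omega_j\cdot(z^i-z^j)=\rho_{ij}$. The operator

$$\psi\longmapsto\psi(\cdot+\omega_j)-e^{\mathrm i\omega_j\cdot z^j}\psi$$

removes the $j$th exponential. It multiplies the $i$th by a factor of modulus at least $\rho_{ij}/2$. Applying all these operators leaves a single exponential of modulus at least $\prod_{j<i}(\rho_{ij}/2)$. Its $L^2$ norm on the unit ball is at most $2^n$ times that of $\psi$ on the ball of radius $n$. Therefore

$$\det R\ge C_3\prod_{j<i}\rho_{ij}^2\ge C_4(\sigma^2)^{-\binom d2}.$$

Finally, $\operatorname{cond}R\le n^n/\det R$. So $\mathrm{ML}/\operatorname{cond}R\ge C_5(\sigma^2)^{n-d(d-1)}\ge C_6$. □

## Nomenclature

| Symbol | Meaning |
|---|---|
| $d$, $n$ | Dimension and number of samples |
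| $A$, $R(A)$ | Anisotropy matrix and correlation matrix |
| $\ell_j$, $w_j$ | Linear forms and weights of an arc |
| $K$, $\mathcal O$, $v$ | Puiseux field, its valuation ring, and the order in $t$ |
| $H_r$ | Span of $\ell_1,\dots,\ell_r$ |
| $\nu(s)$, $N(s)$ | Numbers of forms and of monomials of weight at most $s$ |
| $F_s$, $h(s)$ | Limits of data vectors of weight at most $s$, and the codimension of this space |
| $m$ | Weighted degree of the responses |
| $D$, $E$ | Total deficit and excess of the exponents $a_i$ relative to $3$ |
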